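# A Line-Segment Proof of the Han–Cui–Pang Theorem on Heaviside Composite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Heaviside composite constraint bounds a sum of terms, each the product of a multiplier function and the Heaviside function of an inner function. Han, Cui, and Pang showed that finitely many such constraints on a polyhedron define a locally convex-like set in two situations: the inner functions are piecewise affine, or they are convex and the multipliers are nonnegative. In both, the multipliers are convex or piecewise affine. We give a single short proof of all cases of their theorem. It applies one convexity inequality three times along a line segment, and it needs no decomposition of the feasible set and no formula for a tangent cone. The proof shows that the set is in fact locally star-shaped. It also allows a convex set in place of the polyhedron and a different case for each term. When the objective satisfies the same assumptions, the equivalence of epi-stationarity and local optimality follows. For B-differentiable data, a separate segment argument shortens the proofs of the same authors' two results on lifted formulations.

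*Key words:* Heaviside functions; local convexity-like property; star-shaped sets; epi-stationarity

---

## 1. Introduction.

This paper concerns the local geometry of the Heaviside composite problem

$$
\begin{aligned}
&\underset{x}{\textbf{minimize}}\quad f_{\rm HSC}(x)\triangleq\sum_{j=1}^{J_0}\psi_{0j}(x)\,\mathbf 1_{(0,\infty)}(\phi_{0j}(x))\\
&\textbf{subject to}\quad x\in X_{\rm HSC}\triangleq\Big\{x\in P\ \Big|\ \sum_{j=1}^{J_i}\psi_{ij}(x)\,\mathbf 1_{(0,\infty)}(\phi_{ij}(x))\le b_i,\ \ i=1,\dots,m\Big\}.
\end{aligned}\tag{1}
$$

Here $P\subseteq\mathbb R^n$ is convex, and $\mathbf 1_{(0,\infty)}(t)$ equals $1$ for $t>0$ and $0$ for $t\le0$. We call the $\psi_{ij}$ *multipliers* and the $\phi_{ij}$ *inner functions*. When the multipliers are constants, the feasible set is denoted by $X_{\rm AHC}$. The further choice $\phi_{ij}(x)=|x_j|$ gives the set $X_{\rm ASC}$ defined by affine sparsity constraints [5]. Problem (1) also covers sampled chance constraints; see [2, 3].

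If some multipliers take negative values, then $X_{\rm HSC}$ need not be closed and $f_{\rm HSC}$ need not be lower semicontinuous. Han, Cui, and Pang [8] nevertheless obtained a first-order characterization of the local minimizers. Their main theorem [8, Theorem 2] assumes that $P$ is a polyhedron and that the data satisfy one entry of Table 1. It asserts that $X_{\rm HSC}$ is *locally convex-like* at each of its points $\bar x$: for every feasible $x$ near $\bar x$, the vector $x-\bar x$ is tangent to the set at $\bar x$. They deduce that epi-stationarity is then equivalent to local optimality [8, Corollary 3].

| | $\phi_{ij}$ convex | $\phi_{ij}$ piecewise affine |
|---|---|---|
| $\psi_{ij}$ convex | $\psi_{ij}\ge0$ | no sign condition |
| $\psi_{ij}$ piecewise affine | $\psi_{ij}\ge0$ | no sign condition |

TABLE 1. The four cases of [8, Theorem 2].

The proof in [8] proceeds by computing tangent cones. For the first column, the feasible set is written locally as a union of sets indexed by tuples of index sets, and its tangent cone is identified with a union of their tangent cones [8, Proposition 14]. The upper right entry uses a second decomposition. Its members are subdivided into convex cells, whose closures supply the tangents [8, Proposition 15]. The lower right entry is said to follow from a similar decomposition. The case of piecewise affine inner functions and constant multipliers has since been studied with integer programming methods, for nonnegative multipliers in [6] and for mixed signs in [10]. We know of no other proof of the full theorem.

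Our observation is that the tangent cone need not be computed, because the whole segment from $\bar x$ to a nearby feasible point is feasible. This stronger property is easier to prove. It can be checked one constraint at a time, whereas the local convexity-like property is not preserved under intersection [8, Example 1].

Several ingredients have earlier sources. The connection between star-shaped sets and sets contained in a translated tangent cone is classical; see Borwein [1] and the pseudoconvex sets of Guignard [7]. Summing the multipliers over a fixed sign pattern is the idea behind the pulled-out problems of [3] and the decompositions of [8]. For affine multipliers, the proof of [8, Proposition 13] also tests feasibility along a ray, with a step size that depends on the direction. Our contribution is a direct proof of segment feasibility that is uniform over a neighborhood and common to all entries of Table 1.

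### 1.1. Organization and contributions.

Section 2 gives the definitions and proves the one fact about piecewise affine functions that we need. No result of [8] is used in our proofs.

**(A)** In Section 3, we prove that $X_{\rm HSC}$ is locally star-shaped, and hence locally convex-like, whenever each of its terms satisfies some entry of Table 1 (Theorem 1). This contains [8, Theorem 2].

**(B)** In Section 4, we deduce that epi-stationarity characterizes local optimality when the terms of the objective satisfy the same assumption (Corollary 1). This contains [8, Corollary 3].

**(C)** Section 5 is independent of (A) and (B). For B-differentiable data, it proves the two lifting results [8, Propositions 16 and 17] by one interpolation argument and strengthens the conclusion of the second (Proposition 1).

## 2. Notations and Background.

All functions in (1) are real-valued on an open set $\mathcal O\supseteq P$, which is taken to be convex whenever a function on it is assumed convex. Such convex functions are continuous. A function $h$ is *piecewise affine* if it is continuous and there are affine functions $\ell_1,\dots,\ell_K$ with $h(x)\in\{\ell_1(x),\dots,\ell_K(x)\}$ for all $x$. Given a reference point $\bar x$, we write

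$$
x^\tau\triangleq\bar x+\tau(x-\bar x),\qquad[\bar x,x]\triangleq\{x^\tau\mid0\le\tau\le1\}.
$$

The *tangent cone* $\mathcal T(\bar x;S)$ of a set $S$ at $\bar x\in S$ consists of all limits of sequences $(x^k-\bar x)/\tau_k$ with $x^k\in S$ and $\tau_k\downarrow0$.

DEFINITION 1. A set $S$ is *locally convex-like* at $\bar x\in S$ if $x-\bar x\in\mathcal T(\bar x;S)$ for all $x\in S$ near $\bar x$ [8, Definition 2]. It is *locally star-shaped* at $\bar x$ if $[\bar x,x]\subseteq S$ for all $x\in S$ near $\bar x$. □

The second property implies the first, since $(x^\tau-\bar x)/\tau=x-\bar x$ for all $\tau\in(0,1]$.

The following fact is standard (see, e.g., [4, 9]). We include a proof for completeness.

LEMMA 1. Let $h$ be piecewise affine and $\bar x\in\mathcal O$. Then $h$ is affine on $[\bar x,x]$ for every $x$ near $\bar x$.

*Proof.* By continuity, there is a ball centered at $\bar x$ on which $h$ agrees only with pieces $\ell_k$ satisfying $\ell_k(\bar x)=h(\bar x)$. For $x$ in this ball, the quotient $(h(x^\tau)-h(\bar x))/\tau$ is continuous in $\tau\in(0,1]$ and takes its values among the finitely many numbers $\ell_k(x)-\ell_k(\bar x)$. It is therefore constant. □

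## 3. Segments in Heaviside Composite Constraint Sets.

The following condition on a pair $(\psi_{ij},\phi_{ij})$ covers all entries of Table 1.

**(H)** The multiplier $\psi_{ij}$ is convex or piecewise affine, and either

- **(a)** $\phi_{ij}$ is piecewise affine, or
- **(b)** $\phi_{ij}$ is convex and $\psi_{ij}\ge0$ on $P$.

THEOREM 1. Let $P$ be convex, and let (H) hold for all $i=1,\dots,m$ and $j=1,\dots,J_i$. Then $X_{\rm HSC}$ is locally star-shaped, and hence locally convex-like, at each of its points. In particular, this holds for $X_{\rm ASC}$, and for $X_{\rm AHC}$ with piecewise affine inner functions.

*Proof.* Fix $\bar x\in X_{\rm HSC}$. Let $\mathcal G$ be the finite family consisting of the continuous functions

$$
\phi_{ij},\qquad-\phi_{ij}\ \ \text{(for piecewise affine }\phi_{ij}\text{)},\qquad\sum_{j\in\alpha}\psi_{ij}-b_i\ \ \text{(for }\alpha\subseteq\{1,\dots,J_i\}\text{)},
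$$

where $i=1,\dots,m$. By Lemma 1 and continuity, there is a ball $\mathcal N\subseteq\mathcal O$ centered at $\bar x$ with two properties: every $g\in\mathcal G$ is convex on $[\bar x,x]$ for all $x\in\mathcal N$, and every $g\in\mathcal G$ that is positive at $\bar x$ is positive on $\mathcal N$. Consequently, for $g\in\mathcal G$, $x\in\mathcal N$, and $\tau\in(0,1]$,

$$
g(x)\le0\quad\Longrightarrow\quad g(\bar x)\le0\quad\Longrightarrow\quad g(x^\tau)\le\tau\,g(x).\tag{2}
$$

Let $x\in X_{\rm HSC}\cap\mathcal N$ and $\tau\in(0,1]$, so that $x^\tau\in P$. Fix $i$, and put $\alpha\triangleq\{j\mid\phi_{ij}(x)>0\}$.

- If $j\notin\alpha$, then (2) applied to $\phi_{ij}$ gives $\phi_{ij}(x^\tau)\le0$.
- If $j\in\alpha$ and (a) holds, then (2) applied to $-\phi_{ij}$ gives $\phi_{ij}(x^\tau)\ge\tau\phi_{ij}(x)>0$.
- If $j\in\alpha$ and (b) holds, then $\psi_{ij}(x^\tau)\ge0$.

These three facts give, term by term, the first inequality in

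$$
\sum_{j=1}^{J_i}\psi_{ij}(x^\tau)\,\mathbf 1_{(0,\infty)}(\phi_{ij}(x^\tau))\ \le\ \sum_{j\in\alpha}\psi_{ij}(x^\tau)\ \le\ b_i.
$$

The second is (2) applied to $\sum_{j\in\alpha}\psi_{ij}-b_i$, which is nonpositive at $x$ because $x$ is feasible. Since $i$ was arbitrary, $x^\tau\in X_{\rm HSC}$.

The last assertion follows because constants and the functions $|x_j|$ are piecewise affine. □

REMARK 1. In case (a), implication (2) applies to both $\phi_{ij}$ and $-\phi_{ij}$. Thus $\phi_{ij}$ has the same sign (negative, zero, or positive) at $x^\tau$ as at $x$. The theorem therefore remains true if any term of type (a) uses the closed Heaviside function $\mathbf 1_{[0,\infty)}$, as in [6, 10]. The sign condition in case (b) cannot be dropped; see [8, Example 3]. □

The next example shows that local star-shapedness is strictly stronger than the local convexity-like property.

EXAMPLE 1. Let $S=\mathbb R^2\setminus\{(u,u^2)\mid u>0\}$. Since $S$ is dense, $\mathcal T(0;S)=\mathbb R^2$, so $S$ is locally convex-like at the origin. For every $u>0$, however, $S$ contains $(2u,2u^2)$ but not the midpoint of the segment joining this point to the origin. □

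## 4. Epi-stationarity and Local Optimality.

Let

$$
Z\triangleq\{(x,t)\in X_{\rm HSC}\times\mathbb R\mid f_{\rm HSC}(x)\le t\}.
$$

Following [8, Definition 1], we call $\bar x\in X_{\rm HSC}$ *epi-stationary* for (1) if every vector tangent to $Z$ at $(\bar x,f_{\rm HSC}(\bar x))$ has a nonnegative last component. Because (H) is imposed term by term, Theorem 1 applies directly to $Z$. The rest of the proof below follows the reasoning of [8, Propositions 3 and 10].

COROLLARY 1. Let $P$ be convex, and let (H) hold for all $i=0,1,\dots,m$ and $j=1,\dots,J_i$. A point $\bar x\in X_{\rm HSC}$ is a local minimizer of (1) if and only if it is epi-stationary.

*Proof.* Put $\bar t\triangleq f_{\rm HSC}(\bar x)$. If $\bar x$ is a local minimizer, then $t\ge\bar t$ for all $(x,t)\in Z$ with $x$ near $\bar x$. This gives epi-stationarity.

For the converse, note that $Z$ is the subset of $P\times\mathbb R$ defined by the constraints of (1) together with

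$$
f_{\rm HSC}(x)+(-t)\,\mathbf 1_{(0,\infty)}(1)\le0.
$$

The last term satisfies (H) with alternative (a). By Theorem 1, there is $\delta>0$ such that $(x-\bar x,t-\bar t)$ is tangent to $Z$ at $(\bar x,\bar t)$ whenever $(x,t)\in Z$, $\|x-\bar x\|\le\delta$, and $|t-\bar t|\le\delta$. If $\bar x$ is not a local minimizer, there is a feasible $x$ with $\|x-\bar x\|\le\delta$ and $f_{\rm HSC}(x)<\bar t$. Taking $t=\max\{f_{\rm HSC}(x),\bar t-\delta\}$ gives a tangent vector with a negative last component, so $\bar x$ is not epi-stationary. □

## 5. Recovering Stationarity via Lifting.

In this section we drop (H). The objective is a function $f$, and we assume that $f$, $\psi_{ij}$, and $\phi_{ij}$ are *B-differentiable*, that is, locally Lipschitz and directionally differentiable. A point $\bar x\in S$ is *B-stationary* for $f$ on $S$ if $f'(\bar x;v)\ge0$ for all $v\in\mathcal T(\bar x;S)$. A point $\bar x\in X_{\rm HSC}$ is *pseudo stationary* [3, 8] if it is B-stationary for $f$ on

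$$
X^{\rm ps}\triangleq\Big\{x\in P\ \Big|\ \sum_{j:\,\phi_{ij}(\bar x)>0}\psi_{ij}(x)\le b_i\ \text{ for all }i;\quad\phi_{ij}(x)\le0\ \text{ whenever }\phi_{ij}(\bar x)\le0\Big\}.
$$

Write $a^\pm\triangleq\max(\pm a,0)$. For $\varepsilon>0$, put

$$
F_i(x,t,s)\triangleq\sum_{j=1}^{J_i}\Big[(\psi_{ij}^+(x)+\varepsilon)\,s_{ij}-(\psi_{ij}^-(x)+\varepsilon)\,t_{ij}\Big].
$$

For $\eta\ge0$, let $L_\eta$ consist of the tuples $(x,t,y,s)$ with $x\in P$, $t_{ij},s_{ij}\in[0,1]$, $y_{ij}\ge0$, and

$$
F_i(x,t,s)\le b_i,\qquad t_{ij}\le\phi_{ij}^+(x)\,y_{ij},\qquad\phi_{ij}^+(x)(1-s_{ij})\le\eta\tag{3}
$$

for all $i=1,\dots,m$ and $j=1,\dots,J_i$. The set $L_0$ is the $(t,y,s)$-lifting of [8, Section 7], and $L_\eta$ with $\eta>0$ is its relaxation.

As in [8], we lift tangent vectors, and we use the same choice of $y$. The simplification is to move $(t,s)$ along a single segment, which replaces the coordinatewise allocation of slack.

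PROPOSITION 1. Let $\varepsilon>0$ and $\eta\ge0$, and let $f$, $\psi_{ij}$, and $\phi_{ij}$ be B-differentiable near $\bar x$. Suppose that $(\bar x,\bar t,\bar y,\bar s)$ belongs to $L_0$ and is B-stationary for $f$ on $L_\eta$. Then $\bar x\in X_{\rm HSC}$, and the following hold.

(i) If $\eta=0$, then $\bar x$ is pseudo stationary.

(ii) If $\eta>0$, then $\bar x$ is B-stationary for $f$ on $P$, and hence on $X_{\rm HSC}$.

*Proof.* Put $h_{ij}\triangleq\mathbf 1_{(0,\infty)}(\phi_{ij}(\bar x))$, so that $F_i(x,h,h)=\sum_j\psi_{ij}(x)h_{ij}$. Membership in $L_0$ gives $\bar t\le h\le\bar s$. Hence $F_i(\bar x,h,h)\le F_i(\bar x,\bar t,\bar s)\le b_i$, and $\bar x\in X_{\rm HSC}\cap X^{\rm ps}$. Define

$$
(D,t^*,s^*)\triangleq\begin{cases}(X^{\rm ps},h,h)&\text{in case (i)},\\(P,\bar t,0)&\text{in case (ii)},\end{cases}
\qquad\gamma_i\triangleq F_i(\bar x,\bar t,\bar s)-F_i(\bar x,t^*,s^*).
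$$

Since $t^*\ge\bar t$, $s^*\le\bar s$, and $\varepsilon>0$, we have $\gamma_i\ge0$, with equality only if $(t^*_{ij},s^*_{ij})=(\bar t_{ij},\bar s_{ij})$ for all $j$.

Let $M$ be a common Lipschitz constant near $\bar x$ for the functions $F_i(\cdot,t,s)$, where the entries of $t$ and $s$ range over $[0,1]$. Choose $C>0$ with $C\gamma_i\ge M$ whenever $\gamma_i>0$. For $x\in D$ near $\bar x$, set $\lambda\triangleq C\|x-\bar x\|\le1$ and

$$
(t,s)\triangleq(1-\lambda)(\bar t,\bar s)+\lambda(t^*,s^*),\qquad
y_{ij}\triangleq\begin{cases}\max\{\bar y_{ij},\,t_{ij}/\phi_{ij}(x)\}&\text{if }h_{ij}=1,\\\bar y_{ij}&\text{if }h_{ij}=0.\end{cases}
$$

Near $\bar x$, the triple $(t,y,s)$ is a Lipschitz function of $x$, and it equals $(\bar t,\bar y,\bar s)$ at $\bar x$. It satisfies the bounds on the variables. We check the three constraints in (3).

- If $\gamma_i>0$, then $F_i(x,t,s)\le b_i-\lambda\gamma_i+M\|x-\bar x\|\le b_i$. If $\gamma_i=0$, then $F_i(x,t,s)=F_i(x,t^*,s^*)$. In case (i), this value is at most $b_i$ because $x\in X^{\rm ps}$. In case (ii), $\gamma_i=0$ forces $\bar t_{ij}=\bar s_{ij}=0$ for all $j$, so the value is $0=F_i(\bar x,\bar t,\bar s)\le b_i$.
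- The second constraint holds by the choice of $y_{ij}$ if $h_{ij}=1$, and because $t_{ij}=0$ if $h_{ij}=0$.
- In case (i), the third constraint holds because $s_{ij}=1$ if $h_{ij}=1$, while $\phi_{ij}(x)\le0$ if $h_{ij}=0$. In case (ii), it holds by continuity, since its left side vanishes at $\bar x$.

Thus $(x,t,y,s)\in L_\eta$. Now let $v=\lim_k(x^k-\bar x)/\tau_k$ with $x^k\in D$ and $\tau_k\downarrow0$. By the Lipschitz property, the difference quotients of the lifted points are bounded. A subsequence therefore converges to a tangent vector of $L_\eta$ whose $x$-component is $v$, and so $f'(\bar x;v)\ge0$. Hence $\bar x$ is B-stationary for $f$ on $D$. □

REMARK 2. Under the hypothesis of part (ii), [8, Proposition 17] concludes B-stationarity on $X_{\rm HSC}$. The stronger conclusion above shows that this hypothesis is restrictive: it can hold only at points that remain B-stationary when all Heaviside constraints are removed. □
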